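# Wavefunction Flows Resist Distillation: The Query Complexity of Qsamples from Flow Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow model can be distilled into its flow map $\Phi$, after which one evaluation of $\Phi$ produces a sample. Layden et al. attached to every flow model a quantum evolution, the wavefunction flow, which produces a coherent encoding (qsample) of the same distribution. We ask whether this evolution can be distilled as well: how many queries to $\Phi$ and $\Phi^{-1}$ does it take to implement it? For a bijection of a finite set, Bennett's trick needs two. We prove that on $\mathbb R^d$ the answer is $\Theta(\min\{d,\kappa\log(d/\epsilon)\})$, where $\epsilon$ is the error and the singular values of the Jacobian lie in $[1/\kappa,\kappa]$. Distillation can therefore raise the cost of a qsample from $\mathrm{polylog}(d)$ queries to $\Theta(d)$, while lowering the cost of a classical sample to one. An $\Omega(d)$ bound holds even for a single copy of the qsample, with garbage allowed, and even for smooth volume-preserving maps. Optimal transport maps are an exception and need only $O(1)$ queries. The lower bounds come from a polynomial method for real matrices, in which the variable is a singular value deleted from the spectrum.

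## I. Introduction

A flow model generates a sample by integrating a learned velocity field, which takes many evaluations of a neural network. Much recent work removes this cost by learning the solution operator of the differential equation directly [2–4]. This operator is the *flow map* $\Phi$, and learning it from a trained velocity field is called *distillation*. Running the flow backwards gives $\Phi^{-1}$, which can be learned in the same way.

Layden, Sweke, Havlíček, Chowdhury and Neklyudov [1] showed that a flow model also defines a Schrödinger equation. Its solution, the *wavefunction flow*, carries the qsample $\sqrt{p_0}$ of the source to the qsample $\sqrt{p_T}$ of the output. They simulate this equation in many small time steps. Yet the resulting unitary depends only on $\Phi$. It is natural to ask whether someone who can evaluate $\Phi$ and $\Phi^{-1}$ may skip the simulation, as a classical user skips the integration.

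One would expect so. For a bijection of a finite set, the sequence
$$|x\rangle|0\rangle\mapsto|x\rangle|\Phi(x)\rangle\mapsto|0\rangle|\Phi(x)\rangle$$
converts one qsample into the other with two queries [5, 6]. The usual obstacle to preparing qsamples is the difficulty of recovering the random seed from the sample, and here that takes one query.

We show that the expectation is wrong. In the continuum the erased register keeps a record of the Jacobian of $\Phi$, and we determine the cost of removing that record up to a constant factor, in all parameters. The cost is unbounded as $d$ grows even for maps that stretch lengths by at most a factor of two. For maps that stretch lengths by a factor of $d$, no algorithm does asymptotically better than reading the whole Jacobian.

The obstruction is the normalization factor $|\det D\Phi|^{-1/2}$. We prove that, after averaging over rotations, the amplitudes of a query algorithm are *even* Laurent polynomials in a singular value deleted from the Jacobian. The normalization factor is *odd* in that variable, so a correct algorithm must approximate the sign function. The obstruction is absent for symmetric positive Jacobians, and indeed optimal transport maps can be applied coherently with a constant number of queries.

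## II. Background

### A. Wavefunction flows and flow maps

Let $\Phi_t$ be the solution operator of $\dot x_t=v_t(x_t)$ on $\mathbb R^d$, and write $\Phi=\Phi_T$. The continuity Hamiltonian of Ref. [1] is $\frac12[\hat p\cdot v_t(\hat x)+v_t(\hat x)\cdot\hat p]$, also known as the Koopman–von Neumann Hamiltonian [7]. Its Schrödinger equation reads
$$\partial_t\Psi_t+v_t\cdot\nabla\Psi_t+\tfrac12(\nabla\cdot v_t)\Psi_t=0 .$$
Thus $\Psi_t(\Phi_t(x))\sqrt{\det D\Phi_t(x)}$ is constant in time, and the propagator from time $0$ to time $T$ is
$$(\mathcal U_\Phi\psi)(y)=|\det D\Phi(x)|^{-1/2}\,\psi(x),\qquad x=\Phi^{-1}(y).\tag{1}$$
If $\|Dv_t\|\le\ell$, the singular values of $D\Phi$ lie in $[e^{-\ell T},e^{\ell T}]$, and both ends can be attained.

Later work has simulated wavefunction flows with tensor networks [8] and transported measures by other Schrödinger dynamics [9]. Parameterized quantum circuits have also served as the network in a one-step generator [10]. We know of no earlier study of the query cost of Eq. (1) given the flow map.

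### B. Erasure and matrix queries

The study of qsample preparation goes back to Aharonov and Ta-Shma [11]. Its standard black-box obstruction is index erasure [12], which disappears when an inverse oracle is supplied. Kitaev and Webb [13] prepare Gaussian qsamples by shears when the covariance matrix is given explicitly.

For a linear map, a query is a matrix–vector product. Childs, Hung and Li [14] proved quantum lower bounds in this model over finite fields, and showed that a quantum query to a matrix simulates a query to its transpose. Childs [15] proved lower bounds over the reals, including a nearly linear bound for the trace of a matrix with polynomially large entries. Chewi et al. [16] proved classical lower bounds, in terms of dimension and condition number, for sampling a Gaussian from products with its precision matrix. In our setting the inverse is available and sampling takes one query, so these results do not apply.

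Our argument belongs to the polynomial method [17]. Laurent polynomials arising from the normalization of a qsample were used by Aaronson, Kothari, Kretschmer and Thaler [18] for approximate counting. The symmetrization we use, and the parity obstruction it reveals, appear to be new.

## III. Mapping a flow map to a quantum circuit

We describe the algorithm here in continuous variables. Appendix A discretizes it.

### A. General case

The continuum has no normalizable position state $|0\rangle$, so the blank register must hold a wave packet of some small width $h$. Let $g(z)=\pi^{-d/4}e^{-|z|^2/2}$, and for a positive definite matrix $S$ let $g_S(w)=(\det S)^{1/2}g(Sw)$. With the blank register measured in units of $h$, Bennett's trick is the volume-preserving map
$$\Gamma_h(x,z)=(y,w),\qquad y=\Phi(x)+hz,\qquad w=\frac{\Phi^{-1}(y)-x}{h}.\tag{2}$$
As $h\to0$ it tends to $\Gamma_0(x,z)=(\Phi(x),J^{-1}z)$, where $J=D\Phi(x)$. The state $\psi\otimes g$ therefore becomes
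$$(\mathcal U_\Phi\psi)(y)\;g_{S(y)}(w),\qquad S(y)=(J^\top J)^{1/2}\ \text{ at } x=\Phi^{-1}(y).\tag{3}$$
The first factor is the desired state. The second is a squeezed Gaussian whose shape depends on $y$, so discarding it decoheres the first.

The squeezing can be undone by a standard identity of the metaplectic representation [19]. Let $\mathcal F$ be the unitary Fourier transform and let $C_S$ be multiplication by $e^{iw^\top Sw/2}$. Then
$$C_S\,\mathcal F^{-1}C_{S^{-1}}\mathcal F\,C_S\;g_S=e^{i\pi d/4}g .\tag{4}$$
Indeed, by the Fresnel integral, the middle three factors are convolution with $c\,e^{-iu^\top Su/2}$, where $c=(2\pi)^{-d/2}e^{i\pi d/4}(\det S)^{1/2}$. The whole product thus has kernel $c\,e^{iu^\top Sw}$, which gives Eq. (4).

It remains to evaluate the two quadratic forms $w^\top S^{\pm1}w$. Finite differences give products with $J$ and $J^{-1}$. Nearly all of the cost lies in the square root in Eq. (3).

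### B. Special case: optimal transport maps

Suppose $\Phi$ is the gradient of a convex function, that is, an optimal transport map for the quadratic cost [20]. Then $J$ is symmetric and positive definite, so $S=J$. Each quadratic form is a single finite difference, and the circuit makes $O(1)$ queries.

A conservative velocity field, as assumed in Ref. [1], does not guarantee this. Its flow map is a composition of infinitesimal gradient maps, and a product of symmetric matrices need not be symmetric.

### C. Context

The ingredients of the algorithm have classical precedents. The local Gaussian in Eq. (3) appears in lossless compression with flows [21], where the black-box method computes the full Jacobian. Gradient maps have long been applied to optical fields with phase plates and a lens [22]. Approximating a matrix square root with both positive and negative powers is the extended Krylov method [23]. Our main contribution is to prove that the square root cannot be avoided by any quantum algorithm.

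## IV. The query complexity of a wavefunction flow

Theorems 1 and 2 together show that, for all $d\ge1$, $\kappa\ge2$ and $\epsilon\le1/4$, the worst-case number of queries needed to implement Eq. (1) is
$$\Theta\big(\min\{d,\ \kappa\log(d/\epsilon)\}\big).\tag{5}$$
Theorem 3 treats the weaker task of producing one copy of the output qsample.

**Definitions.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, and $\|\cdot\|$ for Hilbert space and operator norms. Logarithms are natural.

A $C^2$ diffeomorphism $\Phi$ of $\mathbb R^d$ is *$\kappa$-conditioned on* a set $\Omega$ if the singular values of $D\Phi(x)$ lie in $[1/\kappa,\kappa]$ for all $x$ within distance 1 of $\Omega$.

A *query* is the possibly controlled unitary
$$|e,x,u\rangle\mapsto|e,x,u\oplus\mathrm{round}(\Phi^e(x))\rangle,\qquad e=\pm1 .$$
Vectors are stored in fixed point with $b$ bits on each side of the binary point, and the algorithm may choose $b$.

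The basis states of the output register are the cubical cells of a grid. The isometry $\mathcal E$ into $L^2(\mathbb R^d)$ sends each of them to the normalized indicator function of its cell, and acts trivially on the workspace. The lower bounds hold for every $b$ and every grid.

### A. Upper bound

**Theorem 1 (Applying a flow map coherently).** *Let $\kappa,B\ge2$ and $0<\epsilon\le1/4$. There is a unitary circuit $W$, making $O(\min\{d,\kappa\log(d/\epsilon)\})$ queries, with the following property. Suppose that*

- *$\psi$ is a $C^1$ unit vector supported in a set $\Omega$, with $\|\nabla\psi\|\le B$;*
- *$\Phi$ is $\kappa$-conditioned on $\Omega$;*
- *$|x|$, $|\Phi(x)|$ and $\|D^2\Phi(x)\|$ are at most $B$ within distance 1 of $\Omega$.*

*Then*
$$\big\|\mathcal EW(\mathcal E^*\psi\otimes|0\rangle)-\mathcal U_\Phi\psi\otimes|0\rangle\big\|\le\epsilon .$$
*If $\Phi$ is promised to be the gradient of a convex function, $O(1)$ queries suffice. In every case $O(\log(d\kappa B/\epsilon))$ bits per coordinate suffice.*

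*Proof.* See Appendix A. ∎

The smoothness parameter $B$ affects the word length but not the number of queries. The circuits with $O(1)$ and $O(\kappa\log(d/\epsilon))$ queries use $d\,\mathrm{polylog}(d\kappa B/\epsilon)$ further gates per query. Gaussian sources are covered by cutting off their tails.

### B. Lower bound for preparation circuits

Ref. [1] distinguishes a unitary that prepares a qsample from a supply of copies. We begin with the unitary, for which linear maps are already as hard as any others.

**Theorem 2 (Matching lower bound).** *Let $\kappa\ge2$, let $0<\epsilon\le1/4$, and let $\psi\in L^2(\mathbb R^d)$ be any unit vector. Suppose a unitary circuit $W$ with $q$ queries satisfies*
$$\big\|\mathcal EW|0\rangle-\mathcal U_A\psi\otimes|0\rangle\big\|\le\epsilon$$
*for every linear map $A$ with $\det A>0$ and singular values in $[1/\kappa,\kappa]$. Then*
$$2q+5\ \ge\ \min\Big\{\frac d8,\ \frac{\kappa}{30}\log\frac d\epsilon\Big\}.$$

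*Proof.* See Appendix B. ∎

For a Gaussian source at least one query is needed, since $A=2I$ and $A=I/2$ give states more than $1/2$ apart. Equation (5) follows.

The idea of the proof is as follows. Fix a list of singular values, each occurring twice. Delete one pair, with value $\sigma$, and choose the singular vectors at random. We show that the average of any function of $r$ matrix–vector products is a Laurent polynomial of degree at most $r$ in $\sigma^2$. Meanwhile $|\det A|^{-1/2}$ is proportional to $\sigma$.

The average overlap of the output with the target is therefore an odd Laurent polynomial in $\sigma$, of degree $O(q)$, and it must be close to 1. This gives the bound $\kappa\log(1/\epsilon)$. Deleting many pairs at random supplies the term $\kappa\log d$.

### C. Lower bound for a single copy

For a linear map, $S(y)$ in Eq. (3) is constant. The ancilla can then be discarded, and one copy of the qsample costs $O(1)$ queries. For nonlinear maps even this task is hard.

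**Theorem 3 (One copy, with garbage).** *There is an absolute constant $c>0$ with the following property. Let $d,\kappa\ge2$ and $R,\Lambda\ge1$, and put*
$$p_0=\mathcal N(0,\Lambda^2)\otimes\mathcal N(0,I_{d-1}),\qquad \Omega=\mathbb R\times\{x\in\mathbb R^{d-1}:|x|\le R\}.$$
*Consider an algorithm with at most $q$ queries, which may measure and discard registers. Suppose that for every smooth volume-preserving $\Phi$ that is $\kappa$-conditioned on $\Omega$, its output $\varrho$ satisfies $\langle\Psi|\mathcal E\varrho\,\mathcal E^*|\Psi\rangle\ge2/3$, where $\Psi=\mathcal U_\Phi\sqrt{p_0}$. Then*
$$4q+3\ \ge\ c\,\min\big\{d,\ \kappa,\ (\kappa\Lambda/R)^{1/4}\big\}.$$

*Proof.* See Appendix C. ∎

Take $R=10\sqrt d$, so that $\Omega$ carries all but an exponentially small part of the source. For $\Lambda\ge Rd^4$ the bound is $\Omega(\min\{d,\kappa\})$, within a logarithmic factor of Theorem 1. For the standard Gaussian source and $\kappa\ge Rd^4$ it is $\Omega(d)$, which is tight.

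These maps preserve volume, so the output density $p_0\circ\Phi^{-1}$ can be evaluated with one query. Cheap sampling, cheap inversion and cheap likelihoods together do not give cheap qsamples.

## V. Consequences for distilled flow models

Distilling a flow into a moderate number of steps keeps its qsample cheap.

**Corollary 1 (Few-step models).** *Let $v_t$ be smooth with $\|Dv_t\|\le\ell$, and let $\psi$ be a compactly supported $C^1$ unit vector. Given the flow maps of $k$ equal subintervals of $[0,T]$ and their inverses, one can prepare $\mathcal U_\Phi\psi$ to error $\epsilon\le1/4$ with $O(ke^{\ell T/k}\log(dk/\epsilon))$ queries. For $k=\lceil\ell T\rceil$ this is $O(k\log(dk/\epsilon))$.*

*Proof.* Apply Theorem 1 to each step, with $\kappa=2e^{\ell T/k}$ and error $\epsilon/k$. A common value of $B$ exists by compactness. ∎

Distilling it into one step can be exponentially worse than not distilling at all.

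**Corollary 2 (Exponential separation).** *For every $d\ge2$ there is a family of flows on $\mathbb R^d$, with standard Gaussian source and $\ell T=O(\log d)$, for which a preparation circuit with error $1/4$ takes $O(\log^3d)$ queries to the velocity field, but $\Theta(d)$ queries to $\Phi$ and $\Phi^{-1}$.*

*Proof.* Take all maps $A=U\Sigma V^\top$ with $U,V\in SO(d)$ and $\Sigma$ diagonal with entries in $[1/d,d]$. The second claim is Eq. (5), whose lower bound uses only linear maps.

Each $A$ is generated by three constant linear velocity fields, each acting for unit time. Their matrices are $\log V^\top$, $\log\Sigma$ and $\log U$, of norm at most $\pi$, $\log d$ and $\pi$. Split this flow into $O(\log d)$ steps $e^G$ with $\|G\|\le1/2$.

By Theorem 1 with $\kappa=2$ and $B=\mathrm{poly}(d)$, each step needs $O(\log d)$ evaluations of $e^{\pm G}$. The proof of that theorem only needs these evaluations to be accurate to $O(\log d)$ bits. The Taylor series achieves this with $O(\log d)$ velocity queries each. ∎

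Quantum mean estimation is not affected, since it can keep the seed $x$ alongside $\Phi(x)$. The lower bounds concern tasks that need the qsample itself. They are black-box bounds, and do not exclude algorithms that exploit the internal layers of a particular network.

## VI. Conclusion

A wavefunction flow is determined by its classical flow map, but fast access to that map does not in general give fast access to the wavefunction flow. The price is given by Eq. (5), and it drops to a constant for optimal transport maps. A model intended for qsample preparation should therefore keep about $\ell T$ intermediate steps, or be distilled into a map with special structure. We leave two questions open.

**Question 1 (Single copies).** Is the logarithm in Eq. (5) needed for a single copy? What is the exact dependence on $\kappa$ when the source is the standard Gaussian? Theorem 3 settles neither point.

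**Question 2 (Other easy families).** Which constraints on the Jacobian, besides symmetry and positivity, allow $O(1)$ queries with logarithmic word length?

## References

1. D. Layden, R. Sweke, V. Havlíček, A. Chowdhury and K. Neklyudov, *Wavefunction flows: efficient quantum simulation of continuous flow models*, arXiv:2510.08462.
2. Y. Song, P. Dhariwal, M. Chen and I. Sutskever, *Consistency models*, ICML (2023).
3. N. Boffi, M. Albergo and E. Vanden-Eijnden, *Flow map matching*, arXiv:2406.07507.
4. Z. Geng et al., *Mean flows for one-step generative modeling*, arXiv:2505.13447.
5. C. Bennett, *Logical reversibility of computation*, IBM J. Res. Dev. 17, 525 (1973).
6. E. Kashefi, A. Kent, V. Vedral and K. Banaszek, *Comparison of quantum oracles*, Phys. Rev. A 65, 050304 (2002).
7. I. Joseph, *Koopman–von Neumann approach to quantum simulation of nonlinear classical dynamics*, Phys. Rev. Research 2, 043102 (2020).
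8. N. Kodama et al., *Scalable quantum simulation of continuous-time generative models via tensor networks*, arXiv:2608.21700.
9. B. Savinson et al., *Quantum measure transport for universal sampling and generative artificial intelligence*, arXiv:2611.37522.
10. A. Joshi, E. Mistry and T. Koyama, *Quantum MeanFlow: single-shot generative sampling on NISQ hardware*, arXiv:2609.02186.
11. D. Aharonov and A. Ta-Shma, *Adiabatic quantum state generation and statistical zero knowledge*, STOC (2003).
12. A. Ambainis, L. Magnin, M. Roetteler and J. Roland, *Symmetry-assisted adversaries for quantum state generation*, CCC (2011).
13. A. Kitaev and W. Webb, *Wavefunction preparation and resampling using a quantum computer*, arXiv:0801.0342.
14. A. Childs, S.-H. Hung and T. Li, *Quantum query complexity with matrix-vector products*, arXiv:2102.11349.
15. A. Childs, *Quantum lower bounds for convex optimization and real matrix-vector query problems*, arXiv:2609.05679.
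16. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, FOCS (2023).
17. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM 48, 778 (2001).
18. S. Aaronson, R. Kothari, W. Kretschmer and J. Thaler, *Quantum lower bounds for approximate counting via Laurent polynomials*, CCC (2020).
19. G. Folland, *Harmonic Analysis in Phase Space* (Princeton, 1989).
20. Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math. 44, 375 (1991).
21. J. Ho, E. Lohn and P. Abbeel, *Compression with flows via local bits-back coding*, NeurIPS (2019).
22. O. Bryngdahl, *Geometrical transformations in optics*, J. Opt. Soc. Am. 64, 1092 (1974).
23. V. Druskin and L. Knizhnerman, *Extended Krylov subspaces: approximation of the matrix square root and related functions*, SIAM J. Matrix Anal. Appl. 19, 755 (1998).
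24. S. Jordan, *Fast quantum algorithm for numerical gradient estimation*, Phys. Rev. Lett. 95, 050501 (2005).
25. L. N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, 2013).
26. W. Boehm, *Inserting new knots into B-spline curves*, Computer-Aided Design 12, 199 (1980).
27. E. W. Cheney, *Introduction to Approximation Theory* (McGraw-Hill, 1966).
28. C. Bennett, E. Bernstein, G. Brassard and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. 26, 1510 (1997).

## Appendix A: Details of the upper bound

We assume the hypotheses of Theorem 1. A quantity is *polynomial* if it is bounded by a fixed power of $d\kappa B/\epsilon$.

If $x\in\Omega$ and $|y-\Phi(x)|\le1/\kappa$, then
$$|\Phi^{-1}(y)-x|\le\kappa|y-\Phi(x)|.\tag{A1}$$
To see this, move along the segment from $\Phi(x)$ to $y$ at unit speed. The preimage moves at speed at most $\kappa$ while it is in the closed unit ball around $x$, so it never leaves that ball. At such points $y$ we also have $\|D\Phi^{-1}\|\le\kappa$ and $\|D^2\Phi^{-1}\|\le\kappa^3B$.

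### 1. Bennett's step

**Lemma A1.** *Let $f\in C^1(\mathbb R^{2d})$ be supported in $\Omega\times\{|z|\le\rho\}$, and let $0<h\le1/(2\kappa\rho)$. Then*
$$\|f\circ\Gamma_h^{-1}-f\circ\Gamma_0^{-1}\|\le h\,(\kappa\rho+B\kappa^2\rho^2)\,\|\nabla f\| .$$

*Proof.* For $0\le t\le h$ and $\xi=\Phi^{-1}(y)$,
$$\Gamma_t^{-1}(y,w)=\Big(\xi-tw,\ \int_0^1D\Phi(\xi-\tau tw)\,w\,d\tau\Big).$$
Suppose this point $(x,z)$ lies in the support of $f$. Then $|w|\le\kappa\rho$ by Eq. (A1), so the segment from $x$ to $\xi$ lies within distance $1/2$ of $\Omega$. Hence $|\partial_t\Gamma_t^{-1}(y,w)|\le\kappa\rho+B\kappa^2\rho^2$.

Every $\Gamma_t$ preserves volume, so $\|\partial_t(f\circ\Gamma_t^{-1})\|\le(\kappa\rho+B\kappa^2\rho^2)\|\nabla f\|$. Integrate over $t$. ∎

### 2. Evaluating the quadratic forms

**Lemma A2.** *Let $y$ be within $1/(2\kappa)$ of $\Phi(\Omega)$, let $|w|\le R$ with $R\ge1$, and let $0<\eta<1/2$. Each of $w^\top S(y)^{\pm1}w$ can be estimated to within $\eta$, with failure probability at most $\eta^2$, using*

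1. *$O(1)$ queries, if $\Phi$ is the gradient of a convex function;*
2. *$O(d)$ queries, in general;*
3. *$O(\kappa\log(\kappa R/\eta))$ queries, in general.*

*The word length is $O(\log(d\kappa BR/\eta))$.*

*Proof.* One query gives $x=\Phi^{-1}(y)$ up to rounding. For $|u|\le R'$, the difference quotient $[\Phi(x+\tau u)-\Phi(x)]/\tau$ is within $B\tau R'^2$ of $Ju$ for small $\tau$. Rounding adds $O(\kappa\sqrt d\,2^{-b}/\tau)$. Thus $O(1)$ queries give $Ju$ to any accuracy $\eta'$, with word length $O(\log(d\kappa BR'/\eta'))$. The same argument applied to $\Phi^{-1}$ gives $J^{-1}u$. This proves (1). For (2), read the columns of $J$ and compute $S^{\pm1}$.

For (3) we also need transposes, which we obtain by Jordan's method [24]. Prepare the uniform superposition over $j\in\{0,\dots,N'-1\}^d$. Apply the phase $\exp[2\pi i\,u^\top Jj/(4\kappa R')]$, by computing and uncomputing $Jj$ to high accuracy. Then apply an inverse Fourier transform to each coordinate.

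With exact phases, this is $d$ independent runs of phase estimation, one for each coordinate of $J^\top u/(4\kappa R')\in[-1/4,1/4]^d$. Each run has error $O(k/N')$ except with probability $O(1/k)$, for any $k\geq 2$. Hence $O(1)$ queries give $J^\top u$, with word length logarithmic in the inverse error and the inverse failure probability. The same holds for $J^{-\top}u$.

Now put $M=J^\top J$ and $Z=M+2I+M^{-1}=(S+S^{-1})^2$. The spectrum of $Z$ lies in $[4,4\kappa^2]$, and
$$S^{\pm1}=(I+M^{\pm1})\,Z^{-1/2}.$$
The function $t^{-1/2}$ is analytic and bounded by 1 inside the ellipse with foci $4$ and $4\kappa^2$ that passes through $2$. This ellipse has Bernstein parameter at least $1+1/\kappa$. So the Chebyshev coefficients of $t^{-1/2}$ on $[4,4\kappa^2]$ are bounded by 2, and truncation at degree $k$ has error at most $2\kappa(1+1/\kappa)^{-k}$ [25, Theorems 8.1 and 8.2]. Degree $k=O(\kappa\log(\kappa R/\eta))$ therefore suffices.

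Evaluate the series by the three-term recurrence. Each step uses one product with $Z$, hence $O(1)$ queries. An error made in one step propagates by a Chebyshev polynomial of the second kind, so it grows by a factor of at most $k+1$. The stated word length thus suffices, and a union bound controls the failure probability. ∎

### 3. Discretizing the gates

Give each coordinate $N$ cells of width $a=\sqrt{2\pi/N}\le1$, which tile $[-\pi/a,\pi/a]$. Here $N$ is a power of two. Let $[u]$ be the center of the cell containing $u$, let $\Pi=\mathcal E\mathcal E^*$, and put
$$\|f\|_*=\|f\|+\big\||u|f\big\|+\|\nabla f\| .$$
The *error* of a digital gate $\tilde G$ on $f$, relative to an ideal gate $G$, is $\|\mathcal E\tilde G\mathcal E^*f-Gf\|$. Since $\mathcal E^*\mathcal E=I$, the error of a circuit is at most the sum of the errors of its gates on the ideal intermediate states.

**Lemma A3.** *The following bounds hold.*

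1. *Projection: $\|f-\Pi f\|\le a\|f\|_*$.*
2. *Shears: let $G$ be induced by $(u,v)\mapsto(u,v+H(u))$, and let $\tilde G$ add $\tilde H([u])\in a\mathbb Z^d$ to $v$. Suppose $|\tilde H([u])-H(u)|\le\eta$ on the support of $f$, and that this support lies in the grid and causes no overflow. Then the error is at most $(a+\eta)\|f\|_*$.*
3. *Phases: let $G$ multiply by $e^{i\theta(u)}$, and let $\tilde G$ map $|[u]\rangle|0\rangle$ to $|[u]\rangle|\zeta_{[u]}\rangle$. Suppose $\|\zeta_{[u]}-e^{i\theta(u)}|0\rangle\|\le\eta$ whenever $|u|\le R$, where $R\le\pi/a$. Then the error is at most $(a+\eta+2/R)\|f\|_*$.*
4. *Fourier transforms: the unitary with entries $N^{-d/2}e^{\mp i[u]\cdot[w]}$ has error at most $6da^{1/6}\|f\|_*$ relative to $\mathcal F^{\pm1}$.*

*Proof.* For (1), use the Poincaré inequality in each cell, and $|u|\ge\pi/a$ outside the grid.

For (2), let $G'$ be the continuous shear by $\tilde H([u])$. Then $\mathcal E\tilde G\mathcal E^*f=G'\Pi f$, and $\|G'f-Gf\|\le\eta\|\nabla f\|$.

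For (3), use (1) and the fact that the part of $f$ outside $|u|\le R$ has norm at most $\|f\|_*/R$.

For (4), first let $d=1$. The embedded gate $\tilde{\mathcal F}$ is a contraction with kernel $(2\pi)^{-1/2}e^{-i[u][w]}$ on the grid. Take $R=a^{-1/3}$. On $[-R,R]^2$ we have $|[u][w]-uw|\le2aR$, so there the kernel of $\tilde{\mathcal F}-\mathcal F$ has Hilbert–Schmidt norm at most $2aR^2$. Both $f$ and $\mathcal Ff$ have norm at most $\|f\|_*/R$ outside $[-R,R]$. Therefore
$$\|\tilde{\mathcal F}f-\mathcal Ff\|^2\le2\big|\langle\mathcal Ff,(\tilde{\mathcal F}-\mathcal F)f\rangle\big|\le\Big(4aR^2+\frac8R\Big)\|f\|_*^2=12a^{1/3}\|f\|_*^2 .$$
In $d$ dimensions, replace the tensor factors one at a time. Apply this bound on each line, using $\|f\|_*^2\le3(\|f\|^2+\|uf\|^2+\|f'\|^2)$, and integrate over the other coordinates. The inverse transform follows by complex conjugation. ∎

*Proof of Theorem 1.* It suffices to reach error $O(\epsilon)$. Prepare an ancilla close to $\mathcal E^*g$, which needs no queries [13]. For the analysis, cut $g$ off smoothly at a polynomial radius $\rho$, changing it by at most $\epsilon$. By Lemma A1 there is an inverse polynomial $h$ for which $\Gamma_h$ produces the state in Eq. (3) to within $O(\epsilon)$.

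On registers $(\alpha,\beta)=(x,z)$, the map $\Gamma_h$ is the sequence of five shears
$$\beta\mathrel{+}=\Phi(\alpha)/h,\qquad \alpha\mathrel{-}=\Phi^{-1}(h\beta),\qquad \alpha\mathrel{+}=h\beta,\qquad \beta\mathrel{-}=\alpha/h,\qquad \alpha\mathrel{+}=h\beta .$$
Each shift has polynomial size and polynomial Lipschitz constant near the support of the state it acts on. All intermediate states thus have polynomial support and polynomial $\|\cdot\|_*$. By Lemma A3(2), inverse polynomial values of $a$ and $2^{-b}$ implement the shears to error $O(\epsilon)$, with $O(1)$ queries.

Let $\varphi=\mathcal U_\Phi\psi$. Since $|\nabla\log|\det D\Phi||\le d\kappa B$, the norm $\|\varphi\|_*$ is polynomial. The derivative of the map $y\mapsto g_{S(y)}=|\det J|^{1/2}g(J\,\cdot)$ into $L^2$ also has polynomial norm near the support of $\varphi$. For small enough $a$, the digital state is therefore within $O(\epsilon)$ of
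$$\sum_y(\mathcal E^*\varphi)_y\,|y\rangle\otimes\mathcal E^*g_{S(y)},$$
where $y$ runs over the centers of cells that meet the support of $\varphi$.

Controlled on $y$, apply the five gates of Eq. (4). We have $\|g_S\|_*=O(\kappa\sqrt d)$. Each $C_{S^{\pm1}}$ increases this norm by a factor of at most $1+\kappa$, and $\mathcal F$ preserves it. So all intermediate norms are at most some $L=O(\kappa^4\sqrt d)$.

Implement each phase by running Lemma A2 coherently, applying the estimated phase, and reversing the subroutine. This leaves the workspace within $3\eta$ of $|0\rangle$ times the correct phase at the cell center. Take $R=O(L/\epsilon)$ and $\eta=\epsilon/L$. For small enough inverse polynomial $a$, Lemma A3(3) and (4) bound the error by $O(\epsilon)$, uniformly in $y$. Finally, unprepare the Gaussian and cancel the known phase $e^{i\pi d/4}$.

Neither $R$ nor $\eta$ depends on $B$. The three cases of Lemma A2 give $O(1)$, $O(d)$ and $O(\kappa\log(\kappa d/\epsilon))$ queries. The last is needed only when $\kappa\le d$, where it equals $O(\kappa\log(d/\epsilon))$. ∎

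## Appendix B: Details of the lower bound for preparation circuits

### 1. Deleting a singular value

A *probe* of an invertible matrix $A$ is one of the vectors $Ax$, $A^{-1}x$, $A^\top x$, $A^{-\top}x$, for a fixed vector $x$. An *$r$-probe function* is a bounded Borel function of at most $r$ probes.

Each matrix element of a query to $A^{\pm1}$ is a 1-probe function. Expanding the product of gates shows that each amplitude of a $q$-query circuit is a finite sum of $q$-probe functions.

Fix distinct numbers $\sigma_1,\dots,\sigma_m>0$ and a positive diagonal matrix $\Sigma_0$, possibly empty. Define the $d\times d$ matrices
$$\Sigma_j=\Sigma_0\oplus\bigoplus_{j'\ne j}\sigma_{j'}I_2,\qquad A_j=U\Sigma_jV^\top\qquad(1\le j\le m),\tag{B1}$$
where $U$ and $V$ are independent and Haar distributed in $SO(d)$.

**Lemma B1 (Deletion lemma).** *Let $f$ be an $r$-probe function, with $r<d$. There are coefficients $c_k$ such that*
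$$\mathbb Ef(A_j)=\sum_{k=-r}^rc_k\,\sigma_j^{2k}\qquad\text{for all }j .$$

For a single probe $Ax$ and empty $\Sigma_0$, this is essentially the knot insertion identity for B-splines [26].

*Proof.* Let $\lambda\in\mathbb R^m$ satisfy $\sum_j\lambda_j\sigma_j^{2k}=0$ for all $|k|\le r$. By linear duality it suffices to show that $\sum_j\lambda_j\nu_j=0$, where $\nu_j$ is the joint law of the $r$ probes of $A_j$. We show that the Fourier transform of this signed measure vanishes.

Since $A_j^{-\top}=U\Sigma_j^{-1}V^\top$, every value of that transform has the form
$$\phi(X,Y)=\sum_j\lambda_j\,\mathbb E\exp\Big(i\sum_{l=1}^ry_l^\top U\Sigma_j^{e_l}V^\top x_l\Big).$$
Here the signs $e_l=\pm1$ are fixed, and $x_l,y_l$ are the columns of $X,Y\in\mathbb R^{d\times r}$.

Let $P$ and $Q$ be positive definite $r\times r$ matrices, and integrate $\phi$ against the weight $\exp[-\frac12\operatorname{tr}(PX^\top X+QY^\top Y)]$. The weight is invariant under rotations of $X$ and of $Y$, so $U$ and $V$ can be dropped. The integral of the $j$th term then factorizes over the $d$ rows of $X$ and $Y$. With $C_\sigma=\operatorname{diag}(\sigma^{e_1},\dots,\sigma^{e_r})$, a row whose diagonal entry is $\sigma$ contributes
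$$\int_{\mathbb R^{2r}}e^{-\frac12\xi^\top P\xi-\frac12\eta^\top Q\eta+i\eta^\top C_\sigma\xi}\,d\xi\,d\eta=(2\pi)^r\Delta(\sigma)^{-1/2},$$
where
$$\Delta(\sigma)=\det P\,\det(Q+C_\sigma P^{-1}C_\sigma)>0 .$$
The entries of $C_\sigma P^{-1}C_\sigma$ are multiples of $\sigma^2$, $1$ or $\sigma^{-2}$. So $\Delta$ is a linear combination of the powers $\sigma^{2k}$ with $|k|\le r$.

The matrix $\Sigma_j$ comes from one fixed matrix by deleting two rows with entry $\sigma_j$. The product over its rows is therefore $\Delta(\sigma_j)$ times a constant independent of $j$. The weighted integral of $\phi$ is thus a multiple of $\sum_j\lambda_j\Delta(\sigma_j)=0$.

Finally, $\phi$ is bounded, continuous and invariant under rotations of $X$ and of $Y$. As $r<d$, it is a function of the Gram matrices $(X^\top X,Y^\top Y)$. Push the finite measure $\phi\,e^{-\frac12\operatorname{tr}(X^\top X+Y^\top Y)}dX\,dY$ forward to these Gram matrices. We have shown that its Laplace transform vanishes, so it is zero. Integrating $\bar\phi$ against it gives $\phi=0$ almost everywhere, and by continuity everywhere. ∎

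For odd $n$, let $\mathcal P_n$ be the real span of the powers $\sigma^k$ with $k$ odd and $|k|\le n$.

**Corollary B1.1.** *Let $\psi,\chi\in L^2(\mathbb R^d)$, and let $f$ be an $(r-1)$-probe function with $r<d$. There is $P\in\mathcal P_{2r+1}$ such that*
$$\operatorname{Re}\mathbb E\big[f(A_j)\,\langle\mathcal U_{A_j}\psi,\chi\rangle\big]=P(\sigma_j)\qquad\text{for all }j .$$

*Proof.* By density we may assume that $\psi$ and $\chi$ are bounded and compactly supported. The expectation equals
$$(\det\Sigma_j)^{-1/2}\int\chi(y)\;\mathbb E\Big[f(A_j)\,\overline{\psi(A_j^{-1}y)}\Big]\,dy .$$
Lemma B1 applies for each $y$, and $(\det\Sigma_j)^{-1/2}$ is a constant multiple of $\sigma_j$. ∎

### 2. Odd Laurent polynomials are far from constant

Let $T_k$ denote the Chebyshev polynomials. For $u=(\sigma+\sigma^{-1})/2$ we have $(\sigma^k+\sigma^{-k})/2=T_{|k|}(u)$. Hence every $P\in\mathcal P_n$ satisfies
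$$\tfrac12\big[P(\sigma)+P(\sigma^{-1})\big]=G(u)\tag{B2}$$
for an odd polynomial $G$ of degree at most $n$.

**Lemma B2.** *Let $n$ be odd and $\kappa\ge2$. There are $n+2$ distinct points $\sigma_j\in[1/\kappa,\kappa]$ and nonzero reals $\mu_j$ such that*
$$\sum_j|\mu_j|=1,\qquad \sum_j\mu_jP(\sigma_j)=0\ \ \text{for all }P\in\mathcal P_n,\qquad \delta:=\sum_j\mu_j\ge\tfrac13e^{-5n/\kappa}.$$

*Proof.* The space $\mathcal P_n$ has dimension $n+1$, and its nonzero elements have at most $n$ positive zeros. The alternation theorem for Haar systems [27] therefore applies. Let $P$ be the best uniform approximation to 1 on $[1/\kappa,\kappa]$, with error $\delta\le1$. Then $1-P$ takes the values $\pm\delta$ alternately at $n+2$ points.

Up to scale there is one linear functional on these points that annihilates $\mathcal P_n$. Its coefficients $\mu_j$ are nonzero and alternate in sign. After normalizing and choosing the overall sign, $\sum_j\mu_j=\sum_j\mu_j(1-P(\sigma_j))=\delta$.

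To bound $\delta$, put $\bar\kappa=(\kappa+\kappa^{-1})/2$ and take $G$ from Eq. (B2). The polynomial $H(t)=1-G(\sqrt t)^2$ has degree at most $n$. It satisfies $H(0)=1$, and $|H|\le\delta(2+\delta)\le3\delta$ on $[1,\bar\kappa^2]$. Chebyshev polynomials have the fastest growth outside an interval, so
$$1\le3\delta\,T_n\Big(\frac{\bar\kappa^2+1}{\bar\kappa^2-1}\Big)\le3\delta\Big(\frac{\bar\kappa+1}{\bar\kappa-1}\Big)^n=3\delta\Big(\frac{\kappa+1}{\kappa-1}\Big)^{2n}\le3\delta\,e^{5n/\kappa}.\qquad∎$$

### 3. Deleting many singular values

*Proof of Theorem 2.* Put $n=2q+3$. If $n+2>d/8$ there is nothing to prove, so assume $n+2\le d/8$. Take $\sigma_j$, $\mu_j$ and $\delta$ from Lemma B2, and set
$$\pi_j=|\mu_j|,\qquad s_j=\operatorname{sign}\mu_j,\qquad m_j=\lceil\pi_jd/4\rceil+1,\qquad K=\big\lfloor(d/4)^{1/3}\big\rfloor .$$

Start with $m_j$ blocks $\sigma_jI_2$ for each $j$. Their total size is at most $d/2+4(n+2)\le d$. Call a tuple $\mathbf j=(j_1,\dots,j_K)$ *admissible* if each index $j$ occurs in it at most $m_j$ times. For an admissible tuple, delete one block for each entry and pad with ones to size $d$. This gives a diagonal matrix $\Sigma_{\mathbf j}$. Define
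$$F(\mathbf j)=\operatorname{Re}\mathbb E\,\big\langle\mathcal U_A\psi\otimes|0\rangle,\ \mathcal EW|0\rangle\big\rangle,\qquad A=U\Sigma_{\mathbf j}V^\top,$$
and put $F=1$ on the other tuples. Correctness of $W$ gives $0\le1-F\le\epsilon^2/2$.

Now draw $j_1,\dots,j_K$ independently from the distribution $(\pi_j)$. Let $\mathcal G_k$ be the event that, among the entries other than the $k$th, each index $j$ occurs at most $m_j-1$ times. This event is independent of $j_k$.

On $\mathcal G_k$ every value of $j_k$ gives an admissible tuple, and these tuples give a family of the form (B1). By Corollary B1.1 with $r=q+1$, the dependence of $F$ on $j_k$ is then given by an element of $\mathcal P_n$ evaluated at $\sigma_{j_k}$. Lemma B2 yields $\mathbb E[s_{j_k}\mathbf 1_{\mathcal G_k}F]=0$. With $\Theta=\sum_ks_{j_k}\mathbf 1_{\mathcal G_k}$, we obtain
$$\mathbb E\,\Theta=\mathbb E[\Theta(1-F)]\le\frac{\epsilon^2}{2}\,\mathbb E|\Theta| .\tag{B3}$$

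To estimate $\Pr(\mathcal G_k)$, give each entry with value $j$ an independent uniform label from $\{1,\dots,m_j-1\}$. If $\mathcal G_k$ fails, two entries share both value and label. For a given pair of entries this has probability $\sum_j\pi_j^2/(m_j-1)\le4/d$. Hence $\Pr(\mathcal G_k^c)\le2K^2/d\le1/(2K)$.

The signs $s_{j_k}$ are independent with mean $\delta$. It follows that
$$\mathbb E\,\Theta\ge\frac{K\delta}2,\qquad \mathbb E|\Theta|\le\mathbb E\Big|\sum_ks_{j_k}\Big|+\sum_k\Pr(\mathcal G_k^c)\le K\delta+\frac32\sqrt K .$$
Inserting these in Eq. (B3) gives $\delta\le2\epsilon^2/\sqrt K$. Since $K\ge d^{1/3}/4$ and $\epsilon\le1/4$, Lemma B2 implies
$$e^{5n/\kappa}\ \ge\ \frac{\sqrt K}{6\epsilon^2}\ \ge\ \frac{d^{1/6}}{12\epsilon^2}\ \ge\ \Big(\frac d\epsilon\Big)^{1/6}.$$
Thus $n\ge\frac\kappa{30}\log(d/\epsilon)$. ∎

## Appendix C: Proof of Theorem 3

The hard map is linear on each of two half-spaces, and the two halves are joined by a long chain of random rotations. We cut the chain at a place the algorithm hardly queries. The deletion lemma then bounds the coherence between the halves.

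*Proof of Theorem 3.* Put $n=4q+3$. Suppose that $n<c\min\{d,\kappa,(\kappa\Lambda/R)^{1/4}\}$ for a small absolute constant $c$. In particular $2(n+1)\le d-1$. All matrices below have size $d-1$.

**The spectrum.** For $0\le l\le(n-1)/2$ let $u_l=7n\cos(l\pi/n)$, so that $u_l\ge7$. Define $\tau_l>1$ by $(\tau_l+\tau_l^{-1})/2=u_l$. In Eq. (B1), use the $n+2$ values $1$ and $\tau_l^{\pm1}$, with $\Sigma_0$ an identity matrix. Write $\Sigma^{(\sigma)}$ for the matrix in which the value $\sigma$ is deleted. Then $\Sigma^{(1)}$ has determinant one and entries in $[1/(14n),14n]$.

**The map.** Write points as $(s,x)\in\mathbb R\times\mathbb R^{d-1}$. Divide the centered interval of length $\Lambda/576$ in the variable $s$ into $K=144n^2$ disjoint slabs of equal width $L$. Let $U$, $V$ and $P_k,Q_k$ for $1\le k\le K$ be independent Haar rotations, and put
$$M_0=U\Sigma^{(1)}V^\top,\qquad M_k=P_kM_{k-1}Q_k .$$
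Let $A(s)=M_0$ to the left of all slabs and $A(s)=M_K$ to their right. In slab $k$, let
$$A(s)=e^{\theta(s)\log P_k}\,M_{k-1}\,e^{\theta(s)\log Q_k}.$$
The logarithms are antisymmetric with norm at most $\pi$. The smooth function $\theta$ rises from 0 to 1 across the slab, is constant near its ends, and satisfies $|\theta'|\le2/L$.

The map $\Phi(s,x)=(s,A(s)x)$ is a smooth volume-preserving diffeomorphism. We have $\|A^{\pm1}\|\le14n$ and $\|A'\|\le56\pi n/L$. The off-diagonal blocks of $D\Phi$ and of its inverse are $A'x$ and $-A^{-1}A'x$. Within distance 1 of $\Omega$, both matrices therefore have norm at most $14n+O(n^4R/\Lambda)$. This is at most $\kappa$ if $c$ is small, so the algorithm must succeed on $\Phi$.

**Coherence between the halves.** Let $\psi$ be the qsample of $\mathcal N(0,I_{d-1})$. Let $\gamma_-$ and $\gamma_+$ be the normalized restrictions of the qsample of $\mathcal N(0,\Lambda^2)$ to the left and to the right of the slabs. Define
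$$\Psi_-=\gamma_-\otimes\mathcal U_{M_0}\psi,\qquad \Psi_+=\gamma_+\otimes\mathcal U_{M_K}\psi,\qquad C=\operatorname{Re}\langle\Psi_-|\mathcal E\varrho\,\mathcal E^*|\Psi_+\rangle .$$
The vectors $\Psi_\pm$ are orthonormal, so $C$ is the expectation of an observable of norm $1/2$.

The slabs have probability at most $1/576$. Hence $\Psi$ is within trace distance $1/24$ of $(\Psi_-+\Psi_+)/\sqrt2$, and the fidelity assumption gives
$$C\ge\frac23-\frac1{24}-\frac12=\frac18 .$$

**Cutting the chain.** Purify the algorithm. Both oracles preserve $s$, so each query input lies in at most one slab. Let $w_{t,k}$ be the squared amplitude with which query $t$ addresses slab $k$.

Replace both $\Phi$ and $\Phi^{-1}$ by the identity on slab $k$. By the hybrid argument [28], this moves the final state by at most $2\sum_t\sqrt{w_{t,k}}$. As $\sum_kw_{t,k}\le1$, the average of this bound over $k$ is at most $2q/\sqrt K\le1/24$. The value of $C$ changes by no more than the state does. We can therefore fix $k$ such that, with slab $k$ cut,
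$$\mathbb E\,C\ge\frac1{12}.\tag{C1}$$

Let $\omega$ consist of $M_k$ and all pairs $(P_{k'},Q_{k'})$ with $k'\ne k$. Conditioned on $M_0$ and these pairs, the matrix $M_k=P_kM_{k-1}Q_k$ always has the law of $U\Sigma^{(1)}V^\top$. Thus $\omega$ is independent of $M_0$.

The vector $\Psi_+$ and the oracles to the right of the cut depend only on $\omega$. To the left of the cut, $A(s)=P(s)M_0Q(s)$ with rotations $P(s)$ and $Q(s)$ determined by $\omega$. Given $\omega$, each matrix element of a query is therefore a 1-probe function of $M_0$. Each entry of $\varrho$ is then a finite sum of $2q$-probe functions of $M_0$.

**Varying the deleted value.** Keep the law of $\omega$, and replace $M_0$ by an independent matrix $U\Sigma^{(\sigma)}V^\top$, both in the cut oracles and in $\Psi_-$. The algorithm need not be correct on these oracles, but it still outputs a state, so $|C|\le1/2$.

Apply Corollary B1.1 with $r=2q+1$ for each $\omega$, and average over $\omega$. This gives $P\in\mathcal P_n$ such that $\mathbb E\,C=P(\sigma)$ at all $n+2$ values of $\sigma$. By Eq. (C1), the odd polynomial $G$ of Eq. (B2) satisfies
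$$G(1)\ge\frac1{12},\qquad |G(u_l)|\le\frac12\quad\text{for all }l .$$

Lagrange interpolation in the variable $u^2$ shows that every odd polynomial of degree at most $n$ obeys
$$G(1)=\sum_lb_l\,G(u_l),\qquad b_l=\frac1{u_l}\prod_{l'\ne l}\frac{1-u_{l'}^2}{u_l^2-u_{l'}^2}.$$
All $u_l$ exceed 1, so the $b_l$ alternate in sign. The odd polynomial $T_n(u/(7n))$ takes the value $(-1)^l$ at $u_l$. Applying the formula to it gives
$$\sum_l|b_l|=\Big|T_n\Big(\frac1{7n}\Big)\Big|\le\frac17,$$
because $|T_n(z)|=|\sin(n\arcsin z)|\le n|z|$ for odd $n$. Hence $G(1)\le1/14$, which contradicts $G(1)\ge1/12$. ∎
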